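# A Multiplier Algorithm That Is Invariant under Nonlinear Rescaling of the Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exponential multiplier algorithm that is told only which constraints are violated and the directions of their gradients. Its iterates are therefore unchanged by nonlinear rescaling of the individual constraints. Suppose that the objective is smooth and convex, the constraints are smooth and pseudoconvex and satisfy Slater's condition, and we have a feasible starting point and a bound on its distance to a solution. Then accuracy $\epsilon$ is reached in $\tilde O(1/\epsilon)$ iterations, with the constant of the most favorable rescaling.

A second version, for smooth convex programs with a Kuhn-Tucker point, reads the constraint values and may start at an infeasible point. It needs $\tilde O(1/\sqrt\epsilon)$ gradient evaluations and $\tilde O(1/\epsilon)$ matrix-vector products. The coefficient of $1/\epsilon$ depends on the constraints only through the vectors $\lambda_i^*\nabla g_i(x^*)$. Both versions are randomized, and the first has a deterministic form with a larger constant.

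---

We are concerned with the nonlinear program (NLP)

$$\underset{x\in E^n}{\text{Minimize}}\quad f(x) \tag{1}$$

subject to

$$g_i(x)\le 0\quad\text{for } i=1,\dots,m. \tag{2}$$

Throughout, $f$ is convex and differentiable, $x^*$ is an optimal solution, and $f^*=f(x^*)$. We are given a point $x_0$ and a number $R>\|x_0-x^*\|$. The closed ball of radius $R$ about $x_0$ is $B$, and $\nabla f$ has Lipschitz constant $L_0$ on $B$. Norms are Euclidean, $t_+=\max(t,0)$, and $J(x)$ is the Jacobian of the constraints. The symbol $\tilde O$ hides logarithmic factors.

The feasible region is unaffected by a substitution

$$g_i\ \to\ \psi_i(g_i), \tag{3}$$

where $\psi_i(t)\le0$ for $t\le0$, while $\psi_i(t)>0$ and $\psi_i'(t)>0$ for $t>0$. We call (3) a *rescaling*. Murphy [10] used a truncation of $\psi(t)=te^{rt}$, together with multiplicative corrections of the multipliers and a positive floor beneath them. He argued that correcting relative errors makes an algorithm self-scaling, so that the user need not balance the constraints. His analysis lets $r\to\infty$ and does not count the work in the subproblems. The later theory of exponential multipliers [17] and nonlinear rescaling [14] establishes convergence for a prescribed $\psi$. We ask whether one algorithm can be both fast and indifferent to every substitution (3).

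The known fast methods are not indifferent to it. Suppose the $g_i$ are convex with $L_i$-Lipschitz gradients, let $\lambda^*$ be a Kuhn-Tucker multiplier, and put $L=L_0+\sum\lambda_i^*L_i$. When the feasibility tolerance is matched to $\lambda^*$, the method of Zhang and Lan [18] needs essentially

$$\sqrt{LR^2/\epsilon}\ \text{ evaluations}\quad\text{and}\quad \sqrt{LR^2/\epsilon}+M\|\lambda^*\|R/\epsilon\ \text{ products with } J \text{ or } J^T. \tag{4}$$

Here $M$ bounds $\|J(x)\|$ over the whole region searched. (Their smoothness constant is that of the Lagrangian for multipliers near $\lambda^*$, and can be smaller than $L$.) The order $1/\epsilon$ agrees with the lower bound of Ouyang and Xu [12] for deterministic methods. Good constant scale factors can be computed for a fixed matrix [6], but here $J$ changes from point to point.

The known invariant methods have other costs. Normalized subgradient methods [7, 13] have guarantees of order $1/\epsilon^2$, and cutting plane methods depend polynomially on $n$. Radial methods [5, 15] achieve order $1/\epsilon$ or better on smooth sets, but require interior points and, in general, a separate line search for each constraint at each iteration. Muehlebach and Jordan [9] restrict the velocity by the violated constraints, as we shall, but use the constraint values and project onto a polyhedron at each step.

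Our bounds involve the quantities

$$\Gamma(a_1,\dots,a_m)=\max_{\|u\|\le1}\sum_i|a_i^Tu|=\max_{\pm}\Big\|\sum_i\pm a_i\Big\|,\qquad G=\Gamma\big(\lambda_1^*\nabla g_1(x^*),\dots,\lambda_m^*\nabla g_m(x^*)\big). \tag{5}$$

For the moment, accuracy $\epsilon$ means $|f(x)-f^*|\le\epsilon$ and $\sum\lambda_i^*g_i(x)_+\le\epsilon$. The theorems also bound the violation of constraints with zero multipliers.

Algorithm 1 examines the constraints at one point per iteration and uses only their signs and unit gradients. Suppose that some rescaling, unknown to the algorithm, makes them smooth and convex with a Kuhn-Tucker multiplier. From a feasible $x_0$ it then reaches accuracy $\epsilon$, with high probability, in

$$\tilde O\left(\sqrt{L_0R^2/\epsilon}+\frac{GR+R^2\sum_i\lambda_i^*L_i}{\epsilon}\right) \tag{6}$$

iterations and products. The constants and the accuracy refer to the rescaled program, and we may choose the best such rescaling. Theorem 3 also covers smooth pseudoconvex constraints with a Slater point that no rescaling makes convex. To our knowledge, this is the first bound of order $1/\epsilon$ from this information without polynomial dependence on $m$ or $n$.

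Algorithm 2 requires the constraints to be smooth and convex as given, but allows an infeasible start. Up to logarithms, it attains (4) with $M\|\lambda^*\|$ replaced by $G$ (Theorem 4). The following elementary facts explain the role of $G$.

**Theorem 1.** Let $(x^*,\lambda^*)$ be a Kuhn-Tucker point of NLP.

a) Replace $g_i$ by $s_i(x)g_i(x)$ with $s_i$ positive and differentiable, or by a rescaling with $\psi_i(0)=0<\psi_i'(0)$. Then $x^*$ remains a Kuhn-Tucker point, with the same $G$.

b) $G\le\|J(x^*)\|\,\|\lambda^*\|$.

c) For any vectors $a_i$ and any matrix $Y\succeq0$,

$$\sum_i(a_i^TYa_i)^{1/2}\le\sqrt{\pi/2}\;\Gamma(a_1,\dots,a_m)\,(\operatorname{tr}Y)^{1/2}. \tag{7}$$

**Proof:**

Part a: As in [10, Theorem 1], the gradient of each active constraint is multiplied by a positive number. Divide $\lambda_i^*$ by that number.

Part b: This is the Cauchy-Schwarz inequality.

Part c: This is the easy half of the little Grothendieck inequality. If $\xi$ is centered Gaussian with covariance $Y$, the left side is $\sqrt{\pi/2}\,\mathbb E\sum|a_i^T\xi|\le\sqrt{\pi/2}\,\Gamma\,\mathbb E\|\xi\|$. ∎

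Thus $G\le M\|\lambda^*\|$ for all these ways of writing the constraints. The gap can be large even after the best constant scaling. Let $f$ be the first coordinate, $g(x)=\frac12(\|x\|^2-\sigma^2)$, $\|x_0\|=1$, $R=2$ and $\epsilon\le\sigma<1$. For every constant multiple of $g$, the product count in (4) is of order $1/(\sigma\epsilon)$. Since $G=1$ and $L=1/\sigma$, ours is $\tilde O(1/\epsilon)$.

## The Algorithm

Both algorithms are built from one multiplier step, in which every constraint has its own penalty parameter. Two subroutines regulate these parameters. They adapt ideas from spectral filtering [3] and packing semidefinite programs [1], and we prove what we need of them. Put $\kappa=\lceil\log_2 2n\rceil$ and $\kappa'=4\lceil\log_2 32m\rceil$. The sample size $N$ is fixed below.

**Subroutine DAMP.** The input is at most $m$ vectors $b_i$ and weights $p_i>0$. Set $q=p$. If $\sum p_i\|b_i\|^2\le2$, return $q$. Otherwise do the following for $t=0,\dots,\kappa-1$, and then return $q$.

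1. With $H=\sum q_ib_ib_i^T$, draw independent centered Gaussian vectors $\xi_1,\dots,\xi_N$ with covariance $H^t$. Put $\sigma_i=\sum_l(b_i^T\xi_l)^2/\sum_l\|\xi_l\|^2$.
2. Let $D(\tau)=\sum q_i\sigma_ie^{-\tau\sigma_i}$. If $D(0)\le2$, take $\tau=0$. Otherwise take $\tau>0$ with $1\le D(\tau)\le2$.
3. Replace $q_i$ by $q_ie^{-\tau\sigma_i}$.

The matrix $H$ is never formed. Each $\xi_l$ is obtained from a standard Gaussian vector by $t$ alternating products with the matrix whose rows are $\sqrt{q_i}\,b_i^T$ and with its transpose.

**Lemma 1.** There is a matrix $Y\succeq0$ with $q_i=p_i\exp(-b_i^TYb_i)$ and $\operatorname{tr}Y\le\sum(p_i-q_i)$. With probability at least $1-\kappa(m+1)e^{-N/16}$,

$$\sum_i q_ib_ib_i^T\preceq16I. \tag{8}$$

We say that the call *succeeds* if (8) holds.

**Proof:** An immediate return always succeeds, with $Y=0$. Otherwise let $Y$ be the sum over the rounds of $\tau\sum\xi_l\xi_l^T/\sum\|\xi_l\|^2$. A round adds $\tau$ to $\operatorname{tr}Y$ and lowers $\sum q_i$ by $\int_0^\tau D\ge\tau$. This proves the first assertion.

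Let $H_t$ be the matrix at the start of round $t$. By the Chernoff bounds for chi-square variables, each of the inequalities

$$\sum_l(b_i^T\xi_l)^2\ge\tfrac N2\, b_i^TH_t^tb_i,\qquad \sum_l\|\xi_l\|^2\le2N\operatorname{tr}H_t^t$$

fails with conditional probability at most $e^{-N/16}$. For the second, apply Jensen's inequality to the exponential moment of a convex combination of $\chi^2_N$ variables. When they all hold,

$$\operatorname{tr}(H_{t+1}H_t^t)\le4D(\tau)\operatorname{tr}H_t^t\le8\operatorname{tr}H_t^t.$$

Now $0\preceq H_{t+1}\preceq H_t$. If $u$ is a unit eigenvector of $H_{t+1}$ with eigenvalue $\beta$, then $u^TH_t^tu\ge(u^TH_tu)^t\ge\beta^t$. Hence $\operatorname{tr}H_{t+1}^{t+1}\le\operatorname{tr}(H_{t+1}H_t^t)$. It follows that $\operatorname{tr}H_\kappa^\kappa\le8^\kappa n\le16^\kappa$, which gives (8). ∎

**Subroutine CUT.** The input is at most $m$ nonzero vectors $b_i$. Put $\nu=\max\|b_i\|^{-2}$ and $p_i^1=\nu/m$. For $t=1,\dots,\kappa'$, let $q^t$ be the output of DAMP for the weights $p^t$, and put $p^{t+1}=2q^t$. Return $w=q^t/16$ for a $t$ that maximizes $\sum_iq_i^t$.

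**Lemma 2.** If these calls succeed, then $\sum w_ib_ib_i^T\preceq I$. Moreover, there is a $Y\succeq0$ with $b_i^TYb_i\ge1$ for all $i$ and $\operatorname{tr}Y\le48\sum w_i$.

**Proof:** The first assertion is (8). Let $\bar Y$ be the sum of the matrices from Lemma 1. By (8),

$$2^{\kappa'-1}(\nu/m)\exp(-b_i^T\bar Yb_i)=q_i^{\kappa'}\le16\nu.$$

Thus $b_i^T\bar Yb_i\ge\frac34\kappa'\ln2\ge\kappa'/2$. Take $Y=2\bar Y/\kappa'$. Then $b_i^TYb_i\ge1$ for all $i$, and hence $\nu\le\operatorname{tr}Y$.

Summing the trace bounds of Lemma 1 gives $\operatorname{tr}\bar Y\le\nu+16\kappa'\sum w_i$. Since $\kappa'\ge20$, we obtain $\operatorname{tr}Y\le\frac1{10}\operatorname{tr}Y+32\sum w_i$. ∎

**The multiplier step.** Fix the number of steps $T\ge9$, a failure probability $\delta$, and an initial width $\rho_0\ge0$. Put

$$\underline p=\frac{R^2}{2m(T+1)},\qquad \Lambda=\ln(12mT^3),\qquad N=\Big\lceil16\ln\frac{T(\kappa'+1)\kappa(m+1)}{\delta}\Big\rceil.$$

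Start with $z_0=x_0$, weights $p_i=\underline p$ and widths $\rho_i=\rho_0$. The $j$th multiplier step receives a vector $\phi_j$ and affine functions $\ell_{ij}$ with gradients $a_{ij}$, satisfying $\ell_{ij}(x^*)\le0$.

Step 1: Let $c_i=\ell_{ij}(z_{j-1})$. Obtain $w_i$ from CUT applied to the vectors $a_{ij}/c_i$ with $c_i>\rho_i$, if there are any. These vectors are nonzero because $\ell_{ij}(x^*)\le0$. Put $w_i=0$ for the other indices. Let $\bar\rho_i=\max(\rho_i,c_i)$ and $r_i=1/\bar\rho_i$, with $r_i=0$ if $\bar\rho_i=0$.

Step 2: Obtain $q$ from DAMP applied to the vectors $20r_ia_{ij}$ and the weights $p_i$. Put $d_i=\ln(p_i/q_i)$.

Step 3: With $\Pi$ the projection onto $B$, set

$$\lambda_i=r_i\big(q_ie^{r_ic_i}+w_i/4\big),\qquad z_j=\Pi\Big(z_{j-1}-\phi_j-\sum_i\lambda_ia_{ij}\Big). \tag{9}$$

Step 4: With $\Delta_j=z_j-z_{j-1}$ and $\eta_i=a_{ij}^T\Delta_j$, set

$$p_i\leftarrow\max\big\{\underline p,\ q_i\exp[r_ic_i+\min(r_i\eta_i,1)]\big\},\qquad \rho_i\leftarrow\big[\bar\rho_i^2(1+d_i)+\eta_i^2\big]^{1/2}. \tag{10}$$

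The multiplicative correction with a floor follows [10]. The predictor $e^{r_ic_i}$ comes from optimistic exponentiated gradient methods [16], and the accumulated widths from [4]. Treating $p_i$ as the wealth of a bettor follows [11].

A step uses the lengths $\|a_{ij}\|$ and $O(\log^4(mnT/\delta))$ products with the matrix of the $a_{ij}$ or its transpose. By Lemma 1, all calls in $T$ steps succeed with probability at least $1-\delta$.

Let $p_{ij}$ and $\rho_{ij}$ be the values after step $j$, let $q_{ij}$ and $w_{ij}$ be those computed during it, and put

$$P_k=\sum_ip_{ik},\qquad Q_k=\sum_{j\le k}\Big[\sum_i(p_{i,j-1}-q_{ij})+\tfrac18\sum_iw_{ij}+\tfrac14\|\Delta_j\|^2\Big].$$

The widths and $Q_k$ are nondecreasing, and $\sum_{j\le k}\|\Delta_j\|^2\le4Q_k$.

**Theorem 2.** Assume that through step $k\le T$ all calls succeed and $\|\phi_j\|\le TR$. Then:

a) $\sum_{j\le k}\phi_j^T(z_j-x^*)+P_k+Q_k\le R^2$.

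b) There are matrices $Y_j\succeq0$ with $\sum_{j\le k}\operatorname{tr}Y_j\le400Q_k$ and $\rho_{ik}^2\le\rho_0^2+\sum_{j\le k}a_{ij}^TY_ja_{ij}$ for all $i$.

c) For every $i$, every $1\le j_0\le k$, and all nonnegative numbers $\omega_{j_0},\dots,\omega_k$,

$$\sum_{j=j_0}^k\omega_j\ell_{ij}(z_j)\le5\Lambda\rho_{ik}\Big[\omega_{j_0}+\sum_{j=j_0}^{k-1}(\omega_{j+1}-\omega_j)_+\Big]. \tag{11}$$

**Proof:**

Part a: Consider step $j$, and write $s_i=r_ic_i\le1$ and $t_i=r_i\eta_i$. The projection inequality and $\ell_{ij}(x^*)\le0$ give

$$\phi_j^T(z_j-x^*)+\sum_i(q_ie^{s_i}+w_i/4)(s_i+t_i)\le\tfrac12\|z_{j-1}-x^*\|^2-\tfrac12\|z_j-x^*\|^2-\tfrac12\|\Delta_j\|^2. \tag{12}$$

If $w_i>0$, then $s_i=1$. Since $1+t\ge\frac12(1-t^2)$, Lemma 2 yields

$$\tfrac14\sum w_i(s_i+t_i)\ge\tfrac18\sum w_i-\tfrac18\|\Delta_j\|^2.$$

The inequalities $se^s\ge e^s-1$ and $t\ge e^{\min(t,1)}-1-t^2$ hold for all real $s$ and $t$. Hence

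$$q_ie^{s_i}(s_i+t_i)\ge q_ie^{s_i+\min(t_i,1)}-q_i-e\,q_it_i^2\ge p_{ij}-\underline p-q_i-e\,q_it_i^2.$$

By (8), $e\sum q_it_i^2\le(e/25)\|\Delta_j\|^2\le\frac18\|\Delta_j\|^2$. Substitution in (12) gives

$$\phi_j^T(z_j-x^*)+(P_j-P_{j-1})+(Q_j-Q_{j-1})\le\tfrac12\|z_{j-1}-x^*\|^2-\tfrac12\|z_j-x^*\|^2+m\underline p.$$

Sum over $j$ and use $P_0+Tm\underline p=R^2/2$.

Part b: Let $Y'$ and $Y''$ be the matrices from CUT in Step 1 and DAMP in Step 2, with $Y'=0$ if CUT is not called. Then $\bar\rho_i^2\le\rho_{i,j-1}^2+a_{ij}^TY'a_{ij}$ and $\bar\rho_i^2d_i\le400\,a_{ij}^TY''a_{ij}$. Take $Y_j=Y'+400Y''+\Delta_j\Delta_j^T$. By Lemmas 1 and 2, its trace is at most $400(Q_j-Q_{j-1})$.

Part c: Fix $i$ and omit it from the notation. Part a gives $P_j\le3T^2R^2$, so $u_j=\ln(p_j/\underline p)$ lies in $[0,\Lambda]$ for $j\le k$. We claim that

$$\ell_j(z_j)\le\bar\rho_j(u_j-u_{j-1})+4\Lambda(\rho_j-\bar\rho_j). \tag{13}$$

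If $\bar\rho_j=0$, then $c\le0$ and $\rho_j=|\eta|$, and (13) is clear.

Otherwise put $\zeta=d+t^2$, so that $\rho_j=\bar\rho_j\sqrt{1+\zeta}$ and $\ell_j(z_j)=\bar\rho_j(s+t)$. If $\zeta\le1$, then (10) gives $s+t-(u_j-u_{j-1})\le d\le\zeta$. If $\zeta>1$, the same difference is at most $1+\sqrt\zeta+\Lambda\le(\Lambda+2)\sqrt\zeta$. Now

$$\min(\zeta,\sqrt\zeta)\le(1+\sqrt2)(\sqrt{1+\zeta}-1),\qquad(1+\sqrt2)(\Lambda+2)\le4\Lambda,$$

and (13) follows.

We have $\rho_{j-1}\le\bar\rho_j\le\rho_j$ and $0\le u_j\le\Lambda$. Summation by parts in (13) therefore shows that $\sum\ell_j(z_j)\le5\Lambda\rho_k$ over every interval of indices in $[1,k]$.

For $\tau>0$, split $\{j:\omega_j>\tau\}$ into maximal intervals and apply this bound to each. Integrating over $\tau$ gives (11), because the integral of the number of intervals is the bracket in (11). ∎

The weights in (11) need not be known to the algorithm. We will take them to be the gradient lengths of the unknown rescaled constraints.

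We can now state the two algorithms. Each has $K$ iterations and $T$ multiplier steps in all, and uses

$$\theta=\frac{2\ln T}{K}\le\frac12,\qquad\gamma=\frac{4R^2}{\epsilon},\qquad\gamma_k=\gamma(1-\theta)^{K-k}.$$

Note that $1/T\le\theta\le2\Lambda/(3K)$ and $\gamma_0\le\gamma/T^2$. The averaging is Nesterov's acceleration in the form of [2].

**Algorithm 1.** Here $K=T$. For $k=1,\dots,T$, put $y_k=(1-\theta)x_{k-1}+\theta z_{k-1}$ and perform one multiplier step with

$$\phi_k=\theta\gamma_k\nabla f(y_k),\qquad\ell_{ik}(z)=a_{ik}^T(z-x_{k-1}),$$

$$a_{ik}=\begin{cases}\nabla g_i(x_{k-1})/\|\nabla g_i(x_{k-1})\|&\text{if }g_i(x_{k-1})>0,\\0&\text{otherwise.}\end{cases}$$

Then set $x_k=(1-\theta)x_{k-1}+\theta z_k$. No input to this algorithm is changed by (3).

**Algorithm 2.** Here $T=KS$, $\rho_0=0$ and $\bar z_0=x_0$. For $k=1,\dots,K$, put $y_k=(1-\theta)x_{k-1}+\theta\bar z_{k-1}$ and perform the next $S$ multiplier steps with

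$$\phi_j=\frac1S\Big[\theta\gamma_k\nabla f(y_k)+\tfrac14(z_{j-1}-\bar z_{k-1})\Big],\qquad\ell_{ij}(z)=\sqrt{\gamma_k}\,\big[g_i(y_k)+\nabla g_i(y_k)^T(z-y_k)\big].$$

Let $\bar z_k$ be the mean of the resulting $S$ points $z_j$, and set $x_k=(1-\theta)x_{k-1}+\theta\bar z_k$. Reusing a linearization in this way is the sliding technique of [8, 18].

All iterates of both algorithms lie in $B$.

## Convergence Rate Results

We will use a standard consequence of convexity and smoothness. Let $F$ be convex with $L_F$-Lipschitz gradient on $B$. For $x,z,z'\in B$, put $y=(1-\theta)x+\theta z$ and $x'=(1-\theta)x+\theta z'$. Then

$$F(x')\le(1-\theta)F(x)+\theta\big[F(y)+\nabla F(y)^T(z'-y)\big]+\tfrac12L_F\theta^2\|z'-z\|^2. \tag{14}$$

For Algorithm 1 we assume the following.

**(A)** The point $x_0$ is feasible. Whenever $x\in B$ and $g_i(x)>0$, the gradient $\nabla g_i(x)$ exists, is nonzero, and satisfies $\nabla g_i(x)^T(x^*-x)\le0$.

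This ensures $\ell_{ik}(x^*)\le0$. A *description* of the constraints is a list of functions $h_1,\dots,h_m$ on $B$ such that:

- $\nabla h_i$ is Lipschitz, with constant $L(h_i)$;
- $h_i(x)\le0$ wherever $g_i(x)\le0$;
- $\nabla h_i(x)$ is a nonnegative multiple of $\nabla g_i(x)$ wherever $g_i(x)>0$.

The choice $h_i\equiv0$ is allowed. A description is *exact* if

$$f(x)+\sum_ih_i(x)_+\ge f^*\quad\text{on }B. \tag{15}$$

**Lemma 3.** Let $x_0$ be feasible. In each of the following cases, (A) holds and $h$ is an exact description.

a) Each $g_i$ is differentiable where it is positive, a rescaling $\psi_i(g_i)$ is convex with Lipschitz gradients on $B$, $\lambda^*$ is a Kuhn-Tucker multiplier of the rescaled program, and $h_i=\lambda_i^*\psi_i(g_i)$.

b) The $g_i$ are pseudoconvex with locally Lipschitz gradients, some $\bar x$ has $g_i(\bar x)<0$ for all $i$, and $h_i=cg_i$ with $c$ sufficiently large.

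**Proof:** Part a follows from the gradient inequality and the saddle point property.

In part b, pseudoconvexity gives (A). It also gives $\nabla g_i(x)^T(x-\bar x)>0$ whenever $g_i(x)\ge0$. By compactness, this product is at least some $\sigma>0$ for all such $x$ in the convex hull of $B$ and $\bar x$.

For $x\in B$, follow the path $\bar x+e^{-t}(x-\bar x)$. Each $g_i$ decreases at rate at least $\sigma$ while it is nonnegative, so the path is feasible at $t=\max_ig_i(x)_+/\sigma$. Since $f$ is Lipschitz on the convex hull, (15) holds for large $c$. ∎

The next lemma bounds the constraint values, although the algorithm never sees them.

**Lemma 4.** Assume (A) and the hypotheses of Theorem 2 through iteration $k\ge1$ of Algorithm 1. For any description, with $a_i^*=\nabla h_i(x^*)$,

$$h_i(x_k)_+\le6\theta\Lambda\rho_{ik}\big(\|a_i^*\|+2\Lambda L(h_i)R\big)+|a_i^{*T}(x_k-x_{k-1})|+2\theta\Lambda L(h_i)R^2. \tag{16}$$

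**Proof:** Omit $i$. We have $\|x_j-x_{j-1}\|\le2\theta R$, and $\|\nabla h-a^*\|\le2L(h)R$ on $B$.

If $g(x_k)\le0$, there is nothing to prove. If $g(x_{k-1})\le0$, the mean value theorem gives $h(x_k)\le|a^{*T}(x_k-x_{k-1})|+4\theta L(h)R^2$, which suffices.

In the remaining case, feasibility of $x_0$ provides an index $1\le j<k$ with $g(x_{j-1})\le0$ and $g(x_t)>0$ for $j\le t\le k$. For $j<t\le k$, write $\nabla h(x_{t-1})=\omega_ta_t$, where $\omega_t=\|\nabla h(x_{t-1})\|$. The remainder in a first order expansion over one step is at most $\beta=2L(h)\theta^2R^2$.

For the step that leaves the region $g\le0$, expand about $x_j$. Since $x_j-x_{j-1}=\frac\theta{1-\theta}(z_j-x_j)$,

$$h(x_j)\le\frac\theta{1-\theta}\,\omega_{j+1}\ell_{j+1}(z_j)+\beta\le2\theta\omega_{j+1}\rho_k+\beta.$$

The last inequality holds because Step 1 makes the width at least $\ell_{j+1}(z_j)$. For the later steps, $x_t-x_{t-1}=\theta(z_t-x_{t-1})$ gives

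$$h(x_t)\le h(x_{t-1})+\theta\omega_t\ell_t(z_t)+\beta.$$

Add these inequalities and apply (11) with $j_0=j+1$. The whole path has length at most $2\theta TR\le\frac43\Lambda R$. Therefore the bracket in (11), and also $\omega_{j+1}$, is at most

$$\|a^*\|+2L(h)R+\tfrac43\Lambda L(h)R\le\|a^*\|+2\Lambda L(h)R.$$

Finally, $5\Lambda+2\le6\Lambda$ and $T\beta\le2\theta\Lambda L(h)R^2$. ∎

We use two choices of initial width. For a description $h$, define

$$\mathcal H(h)=\Lambda R\sum_iL(h_i)+\begin{cases}\Gamma(\nabla h_1(x^*),\dots,\nabla h_m(x^*))&\text{if }\rho_0=0,\\ \sum_i\|\nabla h_i(x^*)\|&\text{if }\rho_0=40R.\end{cases}$$

**Theorem 3.** There is an absolute constant $C$ with the following property. Assume (A), let $\rho_0\in\{0,40R\}$ and $T\ge9$, and suppose that some exact description $h$ satisfies

$$T\ge C\Lambda\sqrt{L_0R^2/\epsilon}+C\Lambda^2\,\mathcal H(h)R/\epsilon. \tag{17}$$

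Then, with probability at least $1-\delta$, Algorithm 1 gives

$$|f(x_T)-f^*|\le\epsilon,\qquad\sum_ih_i(x_T)_+\le\epsilon. \tag{18}$$

On the same event, every description $\tilde h$, exact or not, satisfies

$$\sum_i\tilde h_i(x_k)_+\le C\Lambda^2\,\mathcal H(\tilde h)R/T\quad\text{for all }k\le T. \tag{19}$$

If $\rho_0=40R$, these conclusions hold with certainty. The algorithm then draws no random numbers and uses three matrix-vector products per iteration.

**Proof:** Write $\mathcal H=\mathcal H(h)$. By (17),

$$\gamma\theta^2L_0\le4/C^2,\qquad\gamma\theta\Lambda\mathcal H\le4R/C. \tag{20}$$

Since $x^*$ is interior to $B$ and $h_i(x^*)\le0$, differentiating (15) gives $\nabla f(x^*)^Tu+\sum|a_i^{*T}u|\ge0$ for all $u$. Hence $\|\nabla f(x^*)\|\le\mathcal H$. For large $C$ it follows that

$$\|\phi_k\|\le\theta\gamma(\mathcal H+2L_0R)\le TR,\qquad\gamma_0(f(x_0)-f^*)\le\gamma\theta^2(\mathcal HR+L_0R^2)\le R^2.$$

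Suppose that all calls succeed through step $k$. Apply (14) to $f$ at each iteration $j\le k$, multiply by $\gamma_j$, and sum. Using convexity, $\gamma_j(1-\theta)=\gamma_{j-1}$, and Theorem 2a, we get

$$\gamma_k(f(x_k)-f^*)+P_k+Q_k\le2R^2+2\gamma\theta^2L_0Q_k. \tag{21}$$

Next we estimate the widths. Put $Y=\sum_{j\le k}Y_j$. Theorem 2b gives $\rho_{ik}\le\rho_0+20\sqrt{Q_k}$. If $a_{ij}\ne0$, then $\nabla h_i(x_{j-1})$ is a nonnegative multiple of the unit vector $a_{ij}$, so

$$\big\|\,\|a_i^*\|a_{ij}-a_i^*\big\|\le2\|\nabla h_i(x_{j-1})-a_i^*\|\le4L(h_i)R.$$

Apply the triangle inequality for the seminorm $(\sum_ju_j^TY_ju_j)^{1/2}$, summing over the $j$ with $a_{ij}\ne0$. This yields

$$\|a_i^*\|\rho_{ik}\le\|a_i^*\|\rho_0+(a_i^{*T}Ya_i^*)^{1/2}+80L(h_i)R\sqrt{Q_k}.$$

Insert both width estimates in (16), sum over $i$, and use (5) and (7). For an absolute constant $C_1$,

$$\sum_ih_i(x_k)_+\le C_1\theta\Lambda\,\mathcal H(h)\,(R+\sqrt{Q_k}). \tag{22}$$

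This estimate holds for every description.

For large $C$, (20) and (22) give $2\gamma\sum h_i(x_k)_+\le\frac12R(R+\sqrt{Q_k})\le R^2+Q_k/4$. Also $2\gamma\theta^2L_0\le1/4$. Combining these with (21),

$$\gamma_k\Big[f(x_k)-f^*+2\sum_ih_i(x_k)_+\Big]+P_k+\tfrac12Q_k\le3R^2. \tag{23}$$

The bracket is nonnegative by (15), so $P_k\le3R^2$ and $Q_k\le6R^2$. Now (22) gives (19). At $k=T$ the bracket is at most $\epsilon$, and together with (15) this gives (18).

Finally let $\rho_0=40R$. Since $c_i\le2R$, CUT is never called. If $P_k\le3R^2$, then at the next step

$$\sum_ip_{ik}\|20r_ia_{i,k+1}\|^2\le400\cdot3R^2/(40R)^2\le2.$$

Thus DAMP returns immediately and succeeds. Since $P_0\le R^2$, induction using (23) shows that this happens at every step. The only products are those that form $c$, $\sum\lambda_ia_{ij}$ and $\eta$. ∎

With $\rho_0=0$, Lemma 3a turns (17) into (6). Lemma 3b gives the $\tilde O(1/\epsilon)$ rate for smooth pseudoconvex constraints with a Slater point.

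For example, suppose $g_i(x)=\sum_l\exp(a_{il}^Tx+b_{il})-1$, so that the derivatives can be exponentially large on $B$. Algorithm 1 has the guarantee belonging to $\ln(1+g_i)$, without being told to take the logarithm. If the constraints are rescaled affine functions, the constraint curvature term in (6) vanishes, however irregular the rescalings are.

We turn to Algorithm 2. Reading the constraint values removes the need for a feasible start and puts the constraint curvature under a square root.

**Theorem 4.** There is an absolute constant $C$ with the following property. Assume:

(a) the $g_i$ are convex and differentiable on $E^n$, and $(x^*,\lambda^*)$ is a Kuhn-Tucker point;

(b) $\nabla g_i$ is $L_i$-Lipschitz on the ball of radius $3R$ about $x_0$, and $L=L_0+\sum\lambda_i^*L_i$;

(c) $K\ge C\Lambda^2\big(1+\sqrt{LR^2/\epsilon}\big)$ and $T=KS\ge C\Lambda^2GR/\epsilon$.

Then, with probability at least $1-\delta$, Algorithm 2 gives

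$$|f(x_K)-f^*|\le\epsilon,\qquad\sum_i\lambda_i^*g_i(x_K)_+\le\epsilon. \tag{24}$$

On the same event, for every vector $s\ge0$, with $M_s=\max_B\|\operatorname{diag}(s)J(x)\|$,

$$\big\|(s_ig_i(x_K)_+)_i\big\|\le C\Lambda^2\Big[\frac{M_sR}T+\frac{\|(s_iL_i)_i\|R^2}{K^2}\Big]. \tag{25}$$

The functions and gradients are evaluated at $K$ points.

**Proof:** Suppose that all calls succeed. Put

$$\mathcal E(x)=f(x)-f^*+2\sum\lambda_i^*g_i(x)_+,\qquad D_i(x)=g_i(x)-g_i(x^*)-\nabla g_i(x^*)^T(x-x^*).$$

The Kuhn-Tucker conditions give $\mathcal E\ge\sum\lambda_i^*D_i\ge0$ and $\|\nabla f(x^*)\|\le G$. They also give $\mathcal E(x_0)\le3GR+LR^2$. By (c),

$$\Lambda\theta\sqrt{\gamma L}\le2/C,\qquad\Lambda\theta\gamma G/S\le4R/C. \tag{26}$$

For large $C$ we then have $\|\phi_j\|\le TR$ and $\gamma_0\mathcal E(x_0)\le R^2$, so Theorem 2 applies. Define

$$U_k=\sum_{l\le k}\|\bar z_l-\bar z_{l-1}\|^2,\qquad U=U_K,\qquad Q=Q_T,\qquad E=\max_{1\le k\le K}\gamma_k\mathcal E(x_k).$$

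For a step $j$ in iteration $l$,

$$2(z_{j-1}-\bar z_{l-1})^T(z_j-x^*)=\|z_{j-1}-x^*\|^2+\|z_j-\bar z_{l-1}\|^2-\|\Delta_j\|^2-\|\bar z_{l-1}-x^*\|^2.$$

Sum over $j\le kS$ and divide by $8S$. By convexity of the squared norm, the first and fourth terms together contribute at least $-R^2/8$, and the second at least $U_k/8$. The third contributes at least $-Q_{kS}/2$. Theorem 2a and (14) therefore give

$$\gamma_k(f(x_k)-f^*)+\tfrac18U_k+\tfrac12Q_{kS}\le\gamma_0(f(x_0)-f^*)+\tfrac98R^2+\tfrac12\gamma\theta^2L_0U. \tag{27}$$

Apply (14) to $g_i$, and apply (11) with the nondecreasing weights $\sqrt{\gamma_l}$. This gives

$$\gamma_kg_i(x_k)_+\le\gamma_0g_i(x_0)_++\frac{5\Lambda\theta}S\sqrt\gamma\,\rho_{iT}+\tfrac12\gamma\theta^2L_iU. \tag{28}$$

We now bound the widths by the gradients at $x^*$ and by $E$ itself. For $x\in B$, let $u=\nabla g_i(x)-\nabla g_i(x^*)$. Then $\|u\|^2\le2L_iD_i(x)$. This is trivial if $L_i=0$. Otherwise $x-u/L_i$ lies in the larger ball, and $0\le D_i(x-u/L_i)\le D_i(x)-\|u\|^2/(2L_i)$. Since $x_l-y_l=\theta(\bar z_l-\bar z_{l-1})$, it follows that

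$$\|\nabla g_i(y_l)-\nabla g_i(x^*)\|^2\le L_i\big[4D_i(x_l)+2L_i\theta^2U\big].$$

Let $Z_l$ be the sum of the $Y_j$ in iteration $l$, and let $Y=\sum Z_l$. Theorem 2b and the triangle inequality give

$$\rho_{iT}\le\big[\gamma\nabla g_i(x^*)^TY\nabla g_i(x^*)\big]^{1/2}+\Big[L_i\sum_l\gamma_l\big(4D_i(x_l)+2L_i\theta^2U\big)\operatorname{tr}Z_l\Big]^{1/2}.$$

Multiply by $\lambda_i^*$ and sum. Use (7) on the first terms and the Cauchy-Schwarz inequality on the second:

$$\sum_i\lambda_i^*\rho_{iT}\le26\,G\sqrt{\gamma Q}+20\sqrt{LQ\,(4E+2\gamma\theta^2LU)}. \tag{29}$$

Add $2\lambda_i^*$ times (28), for all $i$, to (27). By (26) and (29) there is an absolute constant $C_2$ such that, for $1\le k\le K$,

$$\gamma_k\mathcal E(x_k)+\tfrac18U_k+\tfrac12Q_{kS}\le\beta,\qquad\beta=\tfrac{17}8R^2+\frac{C_2}C(R^2+E+U+Q).$$

The three terms on the left are nonnegative, so $E+U+Q\le11\beta$. For large $C$ this forces $\beta\le3R^2$. Hence $\mathcal E(x_K)\le\epsilon$, and (24) follows from $f+\sum\lambda_i^*(g_i)_+\ge f^*$.

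We also have $U\le24R^2$ and $Q\le6R^2$. Theorem 2b gives $\sum s_i^2\rho_{iT}^2\le400\gamma M_s^2Q$, and feasibility of $x^*$ gives $\|(s_ig_i(x_0)_+)_i\|\le M_sR$. Multiply (28) at $k=K$ by $s_i/\gamma$ and take norms to obtain (25). ∎

## Conclusion

Murphy expected multiplicative corrections to spare the user the choice of constant scale factors. Theorem 3 establishes a stronger property. Under (A), a multiplicative method can ignore the constraint values and still converge at rate $\tilde O(1/\epsilon)$, with the constant of the best smooth exact description. For smooth convex programs, Theorem 4 makes the coefficient of $1/\epsilon$ equal to $GR$, up to logarithms. The reformulations in Theorem 1a do not change this quantity.

Several limitations remain. Algorithm 1 needs a feasible start, and its constraint curvature term is of order $1/\epsilon$ rather than $1/\sqrt\epsilon$. We do not know whether either is necessary when only signs and directions are available. Neither algorithm uses a Lipschitz constant or a multiplier bound in its steps, but the iteration counts must be chosen large enough, and we give no stopping test. The analysis assumes exact arithmetic, and we have made no computational experiments.
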